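\documentclass[11pt]{article}
\usepackage{a4wide,amsthm,amsmath,amssymb,tikz,url}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\title{On price-induced matchings\\ when the arrival order is almost known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts static prices on items. Buyers with equal budgets then arrive one by one, each wanting a known pair of items. The transactions form a matching in the graph whose vertices are the items and whose edges are the buyers, and uniform prices already secure half of a maximum matching. We study how much the seller has to know about the arrival order to do better, and whether better prices can be computed when they exist.

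If the order is known, the best possible guarantee is $1$ in bipartite graphs and $2/3$ in general graphs, and it is attained in polynomial time. Our main result is that a bounded amount of uncertainty removes essentially all of this advantage. For every $\epsilon>0$, there are a bipartite graph and a list of orders, of length depending only on $\epsilon$, such that every price vector obtains on average at most $1/2+\epsilon$ times the maximum matching. Hence even secret random prices cannot guarantee more than $1/2$ against an oblivious adversary. Moreover, assuming the unique games conjecture, it is NP-hard to find prices that guarantee $1/2+\epsilon$ in bipartite graphs where some prices guarantee $1-\epsilon$ for every order. Under this conjecture, uniform prices are therefore an optimal approximation algorithm unless $\mathrm{P}=\mathrm{NP}$, which answers a question of D\"urr, Mari and Schmidt-Kraepelin.
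\end{abstract}

\section{Introduction}
Consider a seller who must attach a price $p(v)\ge 0$ to every item $v$ of a set $V$ before the first buyer shows up. Every buyer wants one specific pair of items and has budget $1$. The buyers come one at a time, and a buyer takes the pair if both items are still there and cost at most $1$ together. The seller knows all the pairs and would like to serve as many buyers as possible.

The buyers are the edges of a graph $G=(V,E)$. Following D\"urr, Mari and Schmidt-Kraepelin \cite{DMS}, we say that an edge $uv$ is \emph{kept} if $p(u)+p(v)\le 1$, and \emph{evicted} otherwise. For an order $\pi$ of $E$, the buyers who are served form the greedy matching of the kept edges, which we denote by $M(p,\pi)$. We compare its size with the size $\nu(G)$ of a maximum matching. If all prices are $1/2$, then $M(p,\pi)$ is a maximal matching of $G$ and has size at least $\nu(G)/2$. The question is whether other prices can do better.

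So far this question was studied against an adversary who chooses $\pi$ after seeing $p$. The outcome is then a smallest maximal matching of the kept edges, called a \emph{minmax} matching. The fraction of $\nu(G)$ that prices can guarantee in all graphs is the \emph{competitive ratio}. Correa et al.\ \cite{CCFPW} located it in $[1/2,2/3]$. D\"urr et al.\ \cite{DMS} lowered the upper bound to $3/5$, using a non-bipartite graph, and gave a lower bound of $1/2+2/|V|$. They also asked how well the optimal prices for a given graph can be approximated in polynomial time.

This adversary is very strong: it reacts to the prices, and it solves an NP-hard problem to do so. One could expect the seller to escape by drawing secret random prices, or by exploiting a good forecast of the order. We show that a perfect forecast helps a lot, whereas in the worst case an almost perfect one does not help, with or without randomization.
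\begin{itemize}
\item In Section~\ref{sec:upper}, we construct for every $\epsilon>0$ a bipartite graph and $K=K(\epsilon)$ orders, such that every price vector serves at most $(1/2+\epsilon)\nu(G)$ buyers on average over these orders. So the ratio of randomized prices against an oblivious adversary is exactly $1/2$. In particular, so is the competitive ratio.
\item In Section~\ref{sec:hard}, we show that under the unique games conjecture it is NP-hard to compute prices that approximate the optimal ones within any constant factor better than $1/2$. This holds in bipartite graphs that admit prices with guarantee $1-\epsilon$, both for the worst order and for the average over constantly many given orders.
\item In Section~\ref{sec:known}, we show that for a single known order, prices computable in polynomial time serve $\nu(G)$ buyers in bipartite graphs and at least $\frac23\nu(G)$ buyers in general graphs. The constant $2/3$ is optimal.
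\end{itemize}
Section~\ref{sec:tools} contains the tools on monotone functions that we need. All three results also hold for revenue, since no buyer pays more than $1$, and under the prices we construct every served buyer pays exactly $1$.

\subsection*{Related Work}

\paragraph{Posted-price Mechanisms}
Static item prices for buyers with random valuations and adversarial arrivals were analyzed by Feldman et al.\ \cite{FGL}, and for bundles of bounded size by Correa et al.\ \cite{CCFPW}. In the setting of prophet inequalities, Huang \cite{Huang} recently used a finite list of fixed orders to show that static prices cannot exceed $1/2$ for unit-demand buyers, whatever the supply. In our model the valuations are deterministic and all budgets are equal.

For known valuations, Cohen-Addad et al.\ \cite{CEFF} showed that static prices can lose a third of the welfare with unit-demand buyers. If these buyers have values in $\{0,1\}$, Eden et al.\ \cite{EFF} compute in polynomial time prices that guarantee $0.51$ for every order. Our results exclude such a theorem for buyers of pairs. Tan et al.\ \cite{TTZ} consider single-minded buyers of paths. They also explain how dual prices implement a rounded LP solution when the seller may break ties. Section~\ref{sec:known} builds on this standard idea, with knowledge of the order in place of the power to break ties.

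\paragraph{Hardness of Approximation}
Under the unique games conjecture \cite{Khot}, Dudycz et al.\ \cite{DLM} proved that minmax matchings are hard to approximate within any factor below $2$. This shows that given prices are hard to \emph{evaluate}. It does not show that good prices are hard to \emph{find}, because in a graph without small maximal matchings uniform prices are already good. We reduce instead from Svensson's gap version of directed feedback vertex set \cite{Svensson}. A proof of the conjecture was announced in 2026 \cite{OpenAI}. We keep the conjecture as an explicit assumption, and use it only in Section~\ref{sec:hard}.

\paragraph{Techniques}
Our graph is a relative of the Kneser-type graphs used for vertex cover \cite{DS,KR}, in which every coordinate defines a cover with about half of the vertices. The idea of matching such a cover within itself appears in \cite{DLM}. We need one order to produce such a matching without knowing the prices. That a rule based only on seniority can achieve this is suggested by first-come-first-served matching in queueing theory \cite{AW}. The fractional matching in our analysis is a form of the matching skeleton of Goel et al.\ \cite{GKK}.

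\section{Monotone functions}
\label{sec:tools}

In this section we prove three lemmas that do not involve prices. Let $L\ge2$ and $K$ be integers, $[L]=\{1,\dots,L\}$ and $\Omega=[L]^K$. Expectations and norms on $\Omega$ refer to the uniform distribution. Vectors are compared coordinatewise, and $x^{k\to s}$ denotes $x$ with its $k$-th coordinate replaced by $s$. We write
\[
\Delta_kg(x)=g(x)-\frac1L\sum_{s\in[L]}g(x^{k\to s}).
\]

The first lemma says that inside any set $T$, a typical coordinate looks uniform to every test that is monotone in the other coordinates. It combines the usual $O(\sqrt K)$ bound on the total influence of a monotone function \cite{OD} with a discrete form of the variance identity for the Skorokhod integral.

\begin{lemma}\label{lem:typical}
Let $T\subseteq\Omega$. For each $k\in[K]$, let $g_k:\Omega\to[0,1]$ be nondecreasing in every coordinate other than the $k$-th. Then
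\[
\Big|\frac1K\sum_{k}\E[\mathbf 1_T\,\Delta_kg_k]\Big|\le \sqrt L\,K^{-1/4}.
\]
\end{lemma}
\begin{proof}
The operators $\Delta_k$ are commuting orthogonal projections. Therefore
\[
\Big\|\sum_k\Delta_kg_k\Big\|^2=\sum_{j,k}\langle\Delta_kg_j,\Delta_jg_k\rangle\le\sum_{j,k}\|\Delta_jg_k\|^2 .
\]
If $g:[L]\to[0,1]$ is nondecreasing and $s,t$ are independent and uniform, then
\[
\operatorname{Var}g(s)=\tfrac12\E(g(s)-g(t))^2\le\tfrac12\E\big[(g(s)-g(t))(s-t)\big]=\operatorname{Cov}(g(s),s).
\]
Applying this on every line in direction $j\ne k$ gives
\[
\sum_{j\ne k}\|\Delta_jg_k\|^2\le\operatorname{Cov}\Big(g_k,\sum_{j\ne k}x_j\Big)\le\frac{L\sqrt K}{4}.
\]
Since also $\|\Delta_kg_k\|^2\le1/4$, we get $\|\sum_k\Delta_kg_k\|^2\le LK^{3/2}$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Next we compare two product distributions, one slightly above the other. The statement is in the spirit of the threshold theorem of Bollob\'as and Thomason \cite{BT}, and the proof uses Katona's cycle method \cite{Katona}.

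\begin{lemma}\label{lem:bias}
There is $\gamma>0$, depending only on $L$, such that the following holds for every $n\ge0$. Let $u\in[L]^n$ have independent coordinates, each set to $L$ with probability $1/L$ and drawn uniformly from $[L]$ otherwise. Let $z$ be uniform in $\{2,\dots,L+1\}^n$ and independent of $u$. Then every nonincreasing $\varphi:[L+1]^n\to\mathbb R\cup\{\infty\}$ satisfies $\Pr[\varphi(z)\le\varphi(u)]\ge1/2+\gamma$.
\end{lemma}
\begin{proof}
A coordinate of $u$ has distribution function $H(t)=(1-1/L)t/L$ for $t<L$, and $H(L)=1$. Thus $H(t)>(t-1)/L$ for all $t\in[L]$, and we can fix an integer $q\ge1$ with $H(t)^{1+1/q}\ge(t-1)/L$ for all $t\in[L]$.

Take independent vectors $\xi_i\in[L]^n$ for $i\in\mathbb Z_{2q+1}$, whose coordinates are independent with distribution function $H^{1/q}$. Let $\xi_I$ be the coordinatewise maximum of the $\xi_i$ with $i\in I$. If $I$ is a cyclic interval of length $q$, then $\xi_I$ is distributed as $u$. The vector $\xi_{I^c}$ is independent of it and, by the choice of $q$, stochastically dominated by $z$. Call $I$ \emph{bad} if $\varphi(\xi_{I^c})>\varphi(\xi_I)$. Then $\Pr[\varphi(z)>\varphi(u)]\le\Pr[I\text{ is bad}]$.

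If $I$ is bad and $J$ is disjoint from $I$, then $\varphi(\xi_J)\ge\varphi(\xi_{I^c})>\varphi(\xi_I)$. So two disjoint intervals are never both bad. The starting points $0,q,2q,\dots$ arrange all $2q+1$ intervals in a cycle in which neighbors are disjoint. Hence at most $q$ intervals are bad, and by symmetry each is bad with probability at most $q/(2q+1)$. We can take $\gamma=1/(4q+2)$.
\end{proof}

We now accumulate this small bias over many scales. For an integer $m$, the \emph{perturbation} $\tilde x$ of $x\in\Omega$ is the following random vector. Choose $i$ uniformly in $\{0,\dots,m-1\}$, select every coordinate independently with probability $L^{-i}$, and replace the selected coordinates by independent uniform elements of $\{2,\dots,L+1\}$. In our application, the function $\beta$ below is a rounded price, and $x'$ is a cheaper substitute for $x$.

\begin{lemma}\label{lem:substitute}
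For every $L\ge2$ and $\eta>0$, there are an integer $m$ and a power $Q$ of $L$, both independent of $K$, with the following property. Let $\beta:\Omega\to[Q]$ take every value equally often, and let $A\subseteq\Omega$. Then all but at most $\eta|\Omega|$ points $x\in A$ satisfy
\begin{equation}\label{eq:substitute}
\Pr\big[\text{there is }x'\in A\text{ with }x'\le\tilde x\text{ and }\beta(x')<\beta(x)\big]>\frac12 .
\end{equation}
\end{lemma}
\begin{proof}
For $w\in[L+1]^K$ let $\varphi(w)=\min\{\beta(x'):x'\in A,\ x'\le w\}$, where $\min\emptyset=\infty$. This function is nonincreasing. Define
\[
h(x)=\Pr[\varphi(\tilde x)\le\varphi(x)],\qquad e(x)=\Pr[\varphi(\tilde x)=\beta(x)].
\]
For $x\in A$ we have $\varphi(x)\le\beta(x)$, so the probability in \eqref{eq:substitute} is at least $h(x)-e(x)$. We bound both terms for a uniform $x\in\Omega$.

Let $S_0=[K]$, and obtain $S_{i+1}$ from $S_i$ by retaining each element independently with probability $1/L$. Let $z$ be uniform in $\{2,\dots,L+1\}^K$, with $x$, $z$ and the sequence of sets independent. Let $z^i$ agree with $z$ on $S_i$ and with $x$ elsewhere. For a uniform $i\in\{0,\dots,m-1\}$, this is the perturbation of $x$. Let $u^i$ be equal to $L$ on $S_{i+1}$ and agree with $x$ elsewhere. Finally, let $\F_i$ be generated by $S_0,\dots,S_i$ and the coordinates of $x$ outside $S_i$. These $\sigma$-algebras increase with $i$.

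We start with $h$. Put $X_i=\Pr_z[\varphi(z^i)\le\varphi(u^i)]$, where the probability is over $z$ only. This variable is $\F_{i+1}$-measurable. Given $\F_i$, the vectors $u^i$ and $z^i$ are fixed and equal outside $S_i$, and on $S_i$ they are distributed as in Lemma~\ref{lem:bias}. Hence $\E[X_i\mid\F_i]\ge1/2+\gamma$. The martingale differences $X_i-\E[X_i\mid\F_i]$ are orthogonal and bounded by $1$, so the mean $X$ of $X_0,\dots,X_{m-1}$ satisfies $\E(1/2+\gamma-X)_+\le m^{-1/2}$. Since $u^i\ge x$, we have $\varphi(u^i)\le\varphi(x)$, and thus $h(x)\ge\E[X\mid x]$. By Jensen's inequality,
\[
\E\big(1/2+\gamma-h(x)\big)_+\le m^{-1/2}.
\]

For $e$ we use small-set expansion, a standard consequence of hypercontractivity on finite product spaces \cite[Chapter~10]{OD}. It states that for every $L$ and $\sigma\in(0,1]$ there is $c>0$, independent of $K$, such that if $x''$ is obtained from $x$ by resampling each coordinate independently with probability $\sigma$, then
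\[
\Pr[x\in B,\ x''\in B]\le(|B|/|\Omega|)^{1+c}\qquad\text{for all }B\subseteq\Omega.
\]
Choose one $c=c(L,m)$ that works for $\sigma=1,L^{-1},\dots,L^{-(m-1)}$. Given $\F_i$, the variables $\varphi(z^i)$ and $\beta(x)$ are independent. Consequently
\[
\Pr[\varphi(z^i)=\beta(x)]\le\E\max_{j}\Pr[\beta(x)=j\mid\F_i]\le\Big(\sum_{j\in[Q]}\E\big[\Pr[\beta(x)=j\mid\F_i]^2\big]\Big)^{1/2}.
\]
The $j$-th summand equals $\Pr[\beta(x)=\beta(x'')=j]$ for $\sigma=L^{-i}$, which is at most $Q^{-1-c}$. So $\E\,e(x)\le Q^{-c/2}$.

If $x\in A$ violates \eqref{eq:substitute}, then $(1/2+\gamma-h(x))_++e(x)\ge\gamma$. By Markov's inequality, such points make up at most a fraction $(m^{-1/2}+Q^{-c/2})/\gamma$ of $\Omega$. It remains to choose first $m$ and then $Q$ large enough.
\end{proof}

\section{Upper bound}
\label{sec:upper}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
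For every $\epsilon>0$ there are an integer $K$, a bipartite graph $G$ with a perfect matching, and orders $\pi_1,\dots,\pi_K$ of its edges, such that all prices $p$ satisfy
\[
\frac1K\sum_{k=1}^K|M(p,\pi_k)|\le\Big(\frac12+\epsilon\Big)\nu(G).
\]
\end{theorem}

Taking the expectation over $p$, we obtain the following.

\begin{corollary}
In this graph, for every distribution over prices there is a fixed order $\pi$ with $\E_p|M(p,\pi)|\le(1/2+\epsilon)\nu(G)$. Hence the competitive ratio is $1/2$, even for bipartite graphs, randomized prices and an oblivious adversary.
\end{corollary}

We describe the construction with an additional parameter, a directed graph $D$, which will serve for the hardness result. Let $F$ be the vertex set of $D$. Loops are allowed and count as cycles. We denote by $\alpha(D)$ the largest ratio $|U|/|F|$ over the sets $U\subseteq F$ that induce an acyclic subgraph.

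Two vectors $x,x'$ are \emph{compatible} if $x_k+x'_k\le L+3$ for all $k$. For $x\in\Omega$, define $\bar x\in\Omega$ by $\bar x_k=L+1-x_k$. The bipartite graph $G(D)$ has a left item $a_{f,x}$ and a right item $b_{f,x}$ for all $f\in F$ and $x\in\Omega$. Its edge set is the union of
\begin{itemize}
\item the \emph{product edges} $a_{f,x}b_{f',x'}$, where $(f,f')$ is an arc of $D$ and $x,x'$ are compatible, and
\item the \emph{diagonal edges} $a_{f,x}b_{f,\bar x}$.
\end{itemize}
The diagonal edges form a perfect matching of size $N=|F|L^K$. We write $x(v)$ for the vector of an item $v$. The order $\pi_k$ lists the edges $ab$ by nondecreasing value of $x_k(a)+x_k(b)$, with ties broken arbitrarily.

\begin{proposition}\label{prop:sound}
For every $L\ge2$ there is an integer $K$ such that, for every $D$ with $\alpha(D)\le L^{-2}$ and all prices $p$ on $G(D)$,
\[
\frac1K\sum_{k=1}^K|M(p,\pi_k)|\le\Big(\frac12+\frac{15}{\sqrt L}\Big)N .
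\]
\end{proposition}

Theorem~\ref{thm:main} follows by choosing $L$ large and taking for $D$ a single vertex with a loop, for which $\alpha(D)=0$.

The idea is that the items with $x_k\le L/2$ almost form a vertex cover, and that $\pi_k$ tends to match them with each other. Prices can prevent this for any given $k$, and they can evict so many edges that another cover becomes the relevant one. We therefore let the prices determine a threshold $\ell(v)$ for every item, and show that for a typical $k$, most items with $x_k(v)\le\ell(v)$ are matched with each other. The thresholds appear only in the analysis; the orders do not depend on them.

For the rest of the section, let $m$ and $Q$ be given by Lemma~\ref{lem:substitute} for $\eta=1/(2L^2)$, and choose $K$ so large that $Q$ divides $L^K$ and
\begin{equation}\label{eq:K}
2QL^{3/2}K^{-1/4}\le 1/L .
\end{equation}
Fix $D$ with $\alpha(D)\le L^{-2}$, and fix prices $p$.

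\subsection*{Levels}

A \emph{cloud} consists of the $L^K$ items that share the same side and the same $f$. We sort every cloud by nondecreasing price and cut it into $Q$ consecutive \emph{buckets} of equal size. Let $p^+(v)$ be the largest price in the bucket of $v$. A product edge $ab$ is \emph{safe} if $p^+(a)+p^+(b)\le1$. Safe edges are kept.

Choose weights $y_e\ge0$ on the safe edges that maximize
\[
\sum_ey_e-\frac12\sum_v\lambda(v)^2,\qquad\text{where }\lambda(v)=\sum_{e\ni v}y_e .
\]
The maximum exists, because the objective is at most $\sum_e(y_e-y_e^2)$. By the first-order conditions, every safe edge $ab$ has $\lambda(a)+\lambda(b)\ge1$, with equality if $y_{ab}>0$. In particular $0\le\lambda(v)\le1$, and
\[
\sum_v\lambda(v)^2=\sum_{ab}y_{ab}\big(\lambda(a)+\lambda(b)\big)=\sum_ey_e=\frac12\sum_v\lambda(v).
\]
As there are $2N$ items, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:half}
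\sum_v\lambda(v)\le N .
\end{equation}

The \emph{level} of a left item is $\ell(a)=1+\lfloor(L-1)\lambda(a)\rfloor$, and that of a right item is $\ell(b)=1+\lceil(L-1)\lambda(b)\rceil$. Levels belong to $[L]$ and satisfy
\begin{equation}\label{eq:round}
L\lambda(v)-1\le\ell(v)\le L\lambda(v)+2 .
\end{equation}
Since we round in opposite directions, every safe edge $ab$ has $\ell(a)+\ell(b)\ge L+1$, with equality if $y_{ab}>0$. We call an edge $ab$ \emph{light} if $\ell(a)+\ell(b)\le L$. So no safe edge is light. The seller may well rely on kept edges that are not safe, but the next lemma shows that the levels account for these too, up to a small error.

\begin{lemma}\label{lem:light}
Every matching of kept edges contains at most $2N/L$ light edges.
\end{lemma}
\begin{proof}
For every cloud and every $i\in[L]$, apply Lemma~\ref{lem:substitute} with $\beta$ the index of the bucket and $A$ the vectors of the items of level $i$. Call an item \emph{exceptional} if it violates \eqref{eq:substitute}. There are at most $2NL\eta=N/L$ exceptional items.

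We claim that a kept product edge $ab$ without exceptional endpoint is not light. Couple the perturbations of $x(a)$ and $x(b)$ by selecting the same coordinates in both, and by writing $L+3-s$ in the second vector whenever we write $s$ in the first. The two perturbed vectors are always compatible. Each of the two events in \eqref{eq:substitute} has probability more than $1/2$, so for some outcome both occur. This gives items $a'$ and $b'$ with compatible vectors, which have the same clouds and levels as $a$ and $b$, and lie in strictly earlier buckets. Then $a'b'$ is a product edge and
\[
p^+(a')+p^+(b')\le p(a)+p(b)\le1 .
\]
Hence $a'b'$ is safe, and $\ell(a)+\ell(b)=\ell(a')+\ell(b')\ge L+1$, as claimed.

It remains to count diagonal edges. Fix $x\in\Omega$ and $i\in[L]$. Let $U$ be the set of all $f$ such that $\ell(a_{f,x})=i$ and the edge $a_{f,x}b_{f,\bar x}$ is kept, is light, and has no exceptional endpoint. If $(f,f')$ is an arc inside $U$, then the product edge $a_{f,x}b_{f',\bar x}$ has the same sum of levels as $a_{f',x}b_{f',\bar x}$. It is therefore light, and by the claim it is evicted.

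Suppose that $U$ contains a directed cycle of length $j$. We obtain $j$ disjoint kept edges and $j$ disjoint evicted edges on the same $2j$ items. This is the alternating cycle obstruction of \cite{DMS}: the total price of these items would be both at most $j$ and more than $j$. So $U$ is acyclic and $|U|\le|F|/L^2$. Summing over $x$ and $i$, at most $N/L$ kept light edges have no exceptional endpoint. A matching has at most $N/L$ edges with an exceptional endpoint, and the lemma follows.
\end{proof}

A \emph{class} consists of all items with a given cloud, bucket and level. There are at most $2|F|QL$ classes, and they do not depend on the order.

\subsection*{The greedy matching}

Consider an index $k$, which we omit from the notation, and let $M=M(p,\pi_k)$. The \emph{rank} of an item is $r(v)=x_k(v)$. Let $r^*(v)$ be the rank of the partner of $v$ in $M$, or $\infty$ if $v$ is unmatched. The only property of the order that we use is that
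\begin{equation}\label{eq:stable}
\text{no kept edge $ab$ has both }r^*(a)>r(b)\text{ and }r^*(b)>r(a).
\end{equation}
Indeed, such an edge would arrive before every edge of $M$ at $a$ or $b$, so it would be added to $M$, contradicting $r^*(a)>r(b)$.

For an item $v$ and $s\in[L]$, define
\[
\mu_v(s)=\max\big\{r^*(v') : v'\text{ is in the class of }v,\ \ r(v')=s,\ \ x_j(v')\le x_j(v)\text{ for all }j\ne k\big\},
\]
where $\max\emptyset=0$. Let $W_v(s)$ be the fraction of the integers $t\in[L+1-\ell(v)]$ with $t<\mu_v(s)$, and let $\overline W_v$ be the mean of $W_v(s)$ over $s\in[\ell(v)]$. Informally, $\overline W_v$ measures how long the substitutes of $v$ wait for a partner. The two endpoints of a safe edge cannot both have substitutes that wait long, see Figure~\ref{fig:rectangle}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.6]
\foreach \s/\h in {2/1,3/1,4/2,5/3,6/3}{\fill[gray!60] (\s-1,0) rectangle (\s,\h);}
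\foreach \t/\w in {2/2,3/3,4/5}{\fill[gray!20] (0,\t-1) rectangle (\w,\t);}
\draw (0,0) grid (6,4);
\node at (3,-0.7) {$s\in[\ell(a)]$};
\node[anchor=east] at (-0.2,2) {$t\in[\ell(b)]$};
\end{tikzpicture}
\caption{Dark cells satisfy $t<\mu_a(s)$ and pale cells satisfy $s<\mu_b(t)$. A cell of both kinds would give a buyer who can afford the pair, finds it available, and does not take it.}
\label{fig:rectangle}
\end{figure}

\begin{lemma}\label{lem:rectangle}
For every $k$ we have $\sum_v\lambda(v)\overline W_v\le\frac12\sum_v\lambda(v)$.
\end{lemma}
\begin{proof}
Let $ab$ be an edge with $y_{ab}>0$, so that $\ell(a)+\ell(b)=L+1$. Among the pairs $(s,t)\in[\ell(a)]\times[\ell(b)]$, a fraction $\overline W_a$ satisfies $t<\mu_a(s)$, and a fraction $\overline W_b$ satisfies $s<\mu_b(t)$.

Suppose that a pair satisfies both, and let $a'$ and $b'$ attain the two maxima. Their vectors are compatible: in coordinate $k$ the sum is $s+t\le L+1$, and in the other coordinates they are bounded by $x(a)$ and $x(b)$. They have the same clouds and buckets as $a$ and $b$, so $a'b'$ is a safe edge. But $r^*(a')>t=r(b')$ and $r^*(b')>s=r(a')$, which contradicts \eqref{eq:stable}.

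Thus $\overline W_a+\overline W_b\le1$. We multiply by $y_{ab}$ and sum over the edges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
From now on, $\E$ denotes the expectation over a uniform $k\in[K]$. Call a family of numbers $g_{k,v}(s)\in[0,1]$ \emph{admissible} if on each class it has the form $g_{k,v}(s)=g_k(x(v)^{k\to s})$, for functions $g_k$ as in Lemma~\ref{lem:typical} that may depend on the class. Applying that lemma to every class and using \eqref{eq:K}, we get
\begin{equation}\label{eq:equi}
\Big|\,\E\sum_v\Big(g_{k,v}(r(v))-\frac1L\sum_{s\in[L]}g_{k,v}(s)\Big)\Big|\le 2|F|QL\cdot L^K\cdot\sqrt L\,K^{-1/4}\le\frac NL .
\end{equation}
Every family that depends only on $s$ and $\ell(v)$ is admissible. So is $\mathbf 1[s\le\ell(v)]\,W_v(s)$. Indeed, for a fixed class, the definition of $\mu_v(s)$ makes sense with any vector of $\Omega$ in place of $x(v)$, ignores its $k$-th coordinate, and is nondecreasing in the others.

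Let $C=\{v:r(v)\le\ell(v)\}$. By \eqref{eq:equi}, \eqref{eq:round} and \eqref{eq:half},
\begin{equation}\label{eq:C}
\E|C|\le\sum_v\frac{\ell(v)}L+\frac NL\le N+\frac{5N}L .
\end{equation}
Call an edge of $M$ \emph{regular} if it is not light and has both endpoints in $C$. Let $R$ be the set of items of $C$ that are not on a regular edge. We show that $R$ is small by comparing two quantities, defined for $v\in C$:
\[
\theta(v)=\frac{r(v)-1}{\ell(v)}\in[0,1),\qquad w(v)=\min\Big\{1,\frac{r^*(v)-1}{L+1-\ell(v)}\Big\}.
\]
Since $r^*(v)\le\mu_v(r(v))$, we have $w(v)\le W_v(r(v))$. So \eqref{eq:equi}, \eqref{eq:round} and Lemma~\ref{lem:rectangle} give
\begin{align*}
\E\sum_{v\in C}w(v)&\le\E\sum_v\frac{\ell(v)}L\,\overline W_v+\frac NL\le\frac12\sum_v\lambda(v)+\frac{5N}L,\\
\E\sum_{v\in C}\theta(v)&\ge\sum_v\frac{\ell(v)-1}{2L}-\frac NL\ge\frac12\sum_v\lambda(v)-\frac{3N}L .
\end{align*}
Hence $\E\sum_{v\in C}(w(v)-\theta(v))\le8N/L$.

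On the other hand, let $uv\in M$ be an edge that is not light, with $u\in C$. Then $L+1-\ell(u)\le\ell(v)$, and so
\[
w(u)\ge\min\Big\{1,\frac{r(v)-1}{\ell(v)}\Big\}=\begin{cases}\theta(v)&\text{if }v\in C,\\ 1&\text{otherwise.}\end{cases}
\]
It follows that the two endpoints of a regular edge together contribute a nonnegative amount to $\sum_{v\in C}(w(v)-\theta(v))$. It also follows that every item of $R$, matched or not, has $w=1$ unless it is on a light edge of $M$. By Lemma~\ref{lem:light}, at most $4N/L$ items are on such edges. Therefore
\[
\E\sum_{v\in R}\big(1-\theta(v)\big)\le\frac{12N}L .
\]
So in expectation at most $12N/\sqrt L$ items of $R$ have $1-\theta(v)>1/\sqrt L$. For each level $\ell$, at most $\sqrt L$ ranks $s\in[\ell]$ satisfy $1-(s-1)/\ell\le1/\sqrt L$. By \eqref{eq:equi}, the expected number of the other items of $R$ is thus at most $2N/\sqrt L+N/L$. Altogether,
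\begin{equation}\label{eq:R}
\E|R|\le15N/\sqrt L .
\end{equation}

Finally we count the edges of $M$. There are $(|C|-|R|)/2$ regular edges, at most $|R|$ edges with an endpoint in $R$, and at most $2N/L$ light edges. Any other edge $ab\in M$ is not light and has no endpoint in $C$, so
\[
L+3\ge r(a)+r(b)\ge\ell(a)+\ell(b)+2\ge L+3 .
\]
Both of its endpoints then satisfy $r(v)=\ell(v)+1$. By \eqref{eq:equi}, there are at most $3N/L$ such items in expectation. With \eqref{eq:C} and \eqref{eq:R}, we conclude that
\[
\E|M|\le\frac{\E|C|+\E|R|}2+\frac{2N}L+\frac{3N}{2L}\le\frac N2+\frac{15N}{2\sqrt L}+\frac{6N}L\le\Big(\frac12+\frac{15}{\sqrt L}\Big)N.\qedhere
\]
\end{proof}

\section{Hardness of approximation}
\label{sec:hard}

Theorem~\ref{thm:main} concerns the worst graph. A seller faces one particular graph, and could still hope to find good prices whenever they exist. The same construction rules this out, under the unique games conjecture.

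\begin{theorem}\label{thm:hard}
Assume the unique games conjecture. For every $\epsilon>0$ there is a constant $K$ such that, given a bipartite graph $G$ with a perfect matching and orders $\pi_1,\dots,\pi_K$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(i)] There are prices $p$ with $|M(p,\pi)|\ge(1-\epsilon)\nu(G)$ for every order $\pi$ of the edges.
\item[(ii)] All prices $p$ satisfy $\frac1K\sum_k|M(p,\pi_k)|\le(1/2+\epsilon)\nu(G)$.
\end{itemize}
\end{theorem}
\begin{proof}
Svensson \cite[Theorem~1.1]{Svensson} proved that under the conjecture, for every $\delta>0$, it is NP-hard to distinguish directed graphs with $\alpha(D)\ge1-\delta$ from those with $\alpha(D)\le\delta$. Choose $L$ with $15/\sqrt L\le\epsilon$, take $K$ from Proposition~\ref{prop:sound}, and let $\delta=L^{-2}\le\epsilon$. We map $D$ to $G(D)$ and its $K$ orders. As $L$ and $K$ do not depend on $D$, this takes polynomial time. If $\alpha(D)\le\delta$, then (ii) holds by Proposition~\ref{prop:sound}.

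Suppose that $U\subseteq F$ induces an acyclic subgraph and $|U|\ge(1-\delta)|F|$. A topological order provides $h:U\to(0,1)$ with $h(f)>h(f')$ for every arc $(f,f')$ inside $U$. For $f\in U$ set $p(a_{f,x})=h(f)$ and $p(b_{f,x})=1-h(f)$, and give price $2$ to all other items. Then every product edge is evicted, and the kept edges are exactly the diagonal edges with $f\in U$. They form a matching of size at least $(1-\delta)N$, so (i) holds.
\end{proof}

\begin{corollary}
Assume the unique games conjecture and $\mathrm P\ne\mathrm{NP}$, and let $c>1/2$. No polynomial-time algorithm finds, for every bipartite graph, prices whose minmax matching is at least $c$ times as large as that of the best prices. The same holds if the objective is the average number of transactions over $K$ given orders, for a constant $K$ depending on $c$.
\end{corollary}
\begin{proof}
Choose $\epsilon$ with $c(1-\epsilon)>1/2+\epsilon$. Run the algorithm on an instance of Theorem~\ref{thm:hard}, and compute the average of $|M(p,\pi_k)|$ for the prices $p$ that it returns. For either objective, this average exceeds $(1/2+\epsilon)\nu(G)$ in case (i), and it does not in case (ii).
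\end{proof}

For both objectives, the uniform price $1/2$ achieves the factor $c=1/2$.

\section{Lower bound for a known order}
\label{sec:known}

We finish by showing that the uncertainty about the order is needed in both theorems.

\begin{theorem}\label{thm:known}
Given a graph $G$ and an order $\pi$, one can compute in polynomial time prices $p$ with $|M(p,\pi)|\ge\frac23\nu(G)$, and with $|M(p,\pi)|=\nu(G)$ if $G$ is bipartite. The constant $2/3$ cannot be improved.
\end{theorem}
\begin{proof}
Let $B=|V||E|+1$, and give the $i$-th edge $e$ of $\pi$ the weight $\omega_e=B-i$. Compute a fractional matching $y$ of maximum weight that is a vertex of the fractional matching polytope, and an optimal dual solution $z$. Thus $z_u+z_v\ge\omega_{uv}$ for every edge, with equality on the support of $y$.

Every vertex of this polytope is supported on vertex-disjoint edges of value $1$ and odd cycles with edges of value $1/2$ \cite{Balinski}. We have $\sum_ey_e\ge\nu(G)$. Otherwise the weight of $y$ would be at most $B(\nu(G)-1/2)<(B-|E|)\nu(G)$, which is less than the weight of a maximum matching. Let $M$ be a maximum matching of the support of $y$. A cycle of length $2j+1$ contributes $j$ to $|M|$ and $j+1/2$ to $\sum_ey_e$. Hence $|M|\ge\frac23\nu(G)$, and $|M|=\nu(G)$ if $G$ is bipartite.

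Give price $2$ to the items that $M$ does not cover. If $v$ is covered by $e\in M$, set
\[
p(v)=\frac12+\delta\Big(z_v-\frac{\omega_e}2\Big),\qquad\text{where }\delta=\frac1B .
\]
These prices are nonnegative, and every edge of $M$ costs exactly $1$. Consider an edge $uv\notin M$ whose endpoints are covered by $e,e'\in M$, and which arrives before both of them. Then $z_u+z_v\ge\omega_{uv}>(\omega_e+\omega_{e'})/2$, so $uv$ is evicted. Consequently, every kept edge outside $M$ arrives after an adjacent edge of $M$. Induction along $\pi$ gives $M(p,\pi)=M$.

For tightness we use the graph of \cite{CCFPW}, made of two triangles $uu'u''$ and $vv'v''$ and the edge $uv$. Its only perfect matching is $\{u'u'',uv,v'v''\}$. Let the four other edges arrive first. To serve three buyers, the seller must evict these four edges and keep the perfect matching. But then the total price of the four edges is
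\[
\big(p(u')+p(u'')\big)+2\big(p(u)+p(v)\big)+\big(p(v')+p(v'')\big)\le4,
\]
so one of them is kept. Hence at most two buyers are served.
\end{proof}

In particular, in the graph of Theorem~\ref{thm:main}, a seller who is told the index $k$ can sell every item. Without these $\log_2K$ bits, little more than half of the items are sold on average.

\section{Final remarks}

We determined what static item prices can guarantee for buyers of pairs with equal budgets, both when the order is known and when it is drawn from a known distribution. In the second case the answer is $1/2$, the same as with uniform prices. Under the unique games conjecture, $1/2$ is also the threshold for efficient approximation of the best prices.

The transition between the two cases remains open. For the average over $K$ orders in a bipartite graph, applying Theorem~\ref{thm:known} to one of them gives a ratio of at least $1/2+1/(2K)$, because its prices keep a maximum matching. Our upper bound tends to $1/2$ far more slowly, mainly because of Lemma~\ref{lem:substitute}. Does the true advantage decay polynomially in $K$? What are the ratio and the complexity for two orders?

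Our analysis uses that bundles have size two, both in the quadratic program and in Lemma~\ref{lem:rectangle}. It would be interesting to know whether secret random prices are stronger than deterministic ones for larger bundles.

\begin{thebibliography}{CCFPW22}

\bibitem[Bal65]{Balinski} M.~L. Balinski. Integer programming: methods, uses, computation. \emph{Management Science} 12, 1965.

\bibitem[Kat72]{Katona} G.~O.~H. Katona. A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. \emph{Journal of Combinatorial Theory, Series B} 13, 1972.

\bibitem[BT87]{BT} B.~Bollob\'as and A.~Thomason. Threshold functions. \emph{Combinatorica} 7, 1987.

\bibitem[Kho02]{Khot} S.~Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.

\bibitem[DS05]{DS} I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics} 162, 2005.

\bibitem[KR08]{KR} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences} 74, 2008.

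\bibitem[AW12]{AW} I.~Adan and G.~Weiss. Exact FCFS matching rates for two infinite multitype sequences. \emph{Operations Research} 60, 2012.

\bibitem[GKK12]{GKK} A.~Goel, M.~Kapralov and S.~Khanna. On the communication and streaming complexity of maximum bipartite matching. \emph{SODA}, 2012.

\bibitem[Sve13]{Svensson} O.~Svensson. Hardness of vertex deletion and project scheduling. \emph{Theory of Computing} 9, 2013. arXiv:1206.3408.

\bibitem[OD14]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[FGL15]{FGL} M.~Feldman, N.~Gravin and B.~Lucier. Combinatorial auctions via posted prices. \emph{SODA}, 2015.

\bibitem[CEFF16]{CEFF} V.~Cohen-Addad, A.~Eden, M.~Feldman and A.~Fiat. The invisible hand of dynamic market pricing. \emph{EC}, 2016. arXiv:1511.05646.

\bibitem[EFF18]{EFF} A.~Eden, U.~Feige and M.~Feldman. Max-min greedy matching. arXiv:1803.05501, 2018.

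\bibitem[DLM19]{DLM} S.~Dudycz, M.~Lewandowski and J.~Marcinkowski. Tight approximation ratio for minimum maximal matching. \emph{IPCO}, 2019. arXiv:1811.08506.

\bibitem[TTZ21]{TTZ} Z.~Tan, Y.~Teng and M.~Zhao. Worst-case welfare of item pricing in the tollbooth problem. arXiv:2107.05690, 2021.

\bibitem[CCFPW22]{CCFPW} J.~Correa, A.~Cristi, A.~Fielbaum, T.~Pollner and S.~M. Weinberg. Optimal item pricing in online combinatorial auctions. \emph{IPCO}, 2022.

\bibitem[DMS23]{DMS} C.~D\"urr, M.~Mari and U.~Schmidt-Kraepelin. On price-induced minmax matchings. arXiv:2302.11902, 2023.

\bibitem[Hua26]{Huang} Z.~Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365, 2026.

\bibitem[Ope26]{OpenAI} OpenAI. The Unique Games Theorem. Preprint, \url{https://github.com/openai/math}, 2026.

\end{thebibliography}

\end{document}
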